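# The Optimal Exponent for Approximating Fuzzy $K$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy $K$-means problem asks for $K$ means and a fractional assignment of $N$ weighted points in $\mathbb R^D$ to them. For a fixed fuzzifier and unit weights, the approximation scheme of Blömer, Brauer and Bujna takes time $D\cdot N^{\tilde O(K^2/\epsilon)}$. We give a deterministic $(1+\epsilon)$-approximation algorithm with runtime $ND\,(K/\epsilon)^{O(K)}$, for arbitrary weights and without any balance assumption. For fixed $K$ it is linear in the input size and polynomial in $1/\epsilon$. We also show that the exponent of $1/\epsilon$ is optimal up to a constant factor. Under the Exponential Time Hypothesis, no algorithm achieves runtime $f(K)\,(ND/\epsilon)^{o(K)}$, even for the standard fuzzifier $m=2$.

## 1 Introduction

A clustering summarizes a data set by a few groups of similar objects. A hard clustering, such as a $K$-means solution, puts every object into one group. A soft clustering may divide an object among several groups. We study how fast the soft counterpart of $K$-means can be approximated when the number of groups is a parameter.

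### 1.1 Fuzzy $K$-Means

The objective goes back to Dunn [12] and Bezdek et al. [4].

**Problem 1 (Fuzzy $K$-means).** The input consists of points $x_1,\dots,x_N\in\mathbb R^D$ with weights $w_n>0$, an integer $K\ge2$, and a fuzzifier $m>1$. Choose means $C=(\mu_1,\dots,\mu_K)$ and memberships $r_{nk}\ge0$ with $\sum_kr_{nk}=1$ so as to minimize
$$\sum_{n=1}^N\sum_{k=1}^K w_nr_{nk}^m\|x_n-\mu_k\|^2 .$$

We write $\phi(C)$ for the cost of $C$ with optimal memberships, which have a closed form, and $\mathrm{OPT}$ for the minimum of $\phi$.

### 1.2 Related Work

The closest work is that of Blömer, Brauer and Bujna [5], who give three $(1+\epsilon)$-approximation algorithms.

| Result in [5] | Runtime | Type |
|---|---|---|
| Theorem 2 | $D\,N^{O\left(\frac{K^2\log K}{\epsilon}\left(m\log\frac m\epsilon+\log\frac{w_{\max}}{w_{\min}}\right)\right)}$ | deterministic |
| Theorem 3 | $N(\log N)^KK^{O(K^2Dm\log(1/\epsilon))}$ | deterministic, unit weights |
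| Theorem 4 | $ND\,2^{O\left(\frac{K^2}\epsilon\log\frac1{\alpha\epsilon}\right)}$ | randomized |

The third algorithm competes only with solutions in which each cluster carries an $\alpha$-fraction of the total weight. Later, the same authors removed the weights from the first bound and used coresets to reduce its exponential term to $(\log N)^{\mathrm{poly}(K,1/\epsilon)}$ [6]; see also [7]. In unbounded dimension, all these bounds are exponential in $1/\epsilon$. Other algorithms have a ratio that grows with $K$ [2] or use similarity queries [14]. We know of no published fully polynomial scheme in unbounded dimension and of no published runtime lower bound.

For hard $K$-means, linear-time schemes are known [17]. That problem is NP-hard for $K=2$ [3], and conditional lower bounds indicate that a nearly exponential dependence on $K/\epsilon$ is necessary [11, 16].

Yu, Cheng and Huang [19] showed that the stability of the fuzzy solution in which all means coincide depends on the largest eigenvalue of a trace-one matrix of directions. Both our algorithm and our reduction build on this phenomenon.

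### 1.3 Overview

Section 2 states the results, and Section 3 develops the tools. Section 4 assembles the algorithm and outlines the reduction. Section 5 lists open problems. All remaining proofs are in Section 6.

## 2 Our Contribution

### 2.1 Complexity

The Exponential Time Hypothesis (ETH) asserts that, for some $s>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{sn})$.

**Theorem 1.** Assume ETH. There is a constant $c>0$ such that, for every sufficiently large $K$ divisible by $8$, no algorithm computes $(1+\epsilon)$-approximate solutions to fuzzy $K$-means with $m=2$ in time $O((ND/\epsilon)^{cK})$. This holds for unit weights and integer coordinates of $O(\log N)$ bits.

In particular, ETH excludes runtime $f(K)(ND/\epsilon)^{o(K)}$ for every function $f$.

### 2.2 Approximation Algorithms

Our main result attains an exponent of this order and is linear in $ND$.

**Theorem 2.** For $m\ge2$ and $\epsilon\in(0,1]$, a solution of cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed deterministically in time
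$$N\cdot D\cdot K^{O(mK)}\cdot\epsilon^{-O(K)} .$$
A variant takes time $D\,(mN/\epsilon)^{O(K)}$. The hidden constants are absolute. For $1<m<2$, the same bounds hold with constants that depend on $m$.

For fixed $m$, this improves on all three algorithms of [5]. The exponent involves none of $\epsilon$, $D$ and the weights. The variant is fully polynomial for fixed $K$ even if $m$ grows polynomially with the input.

Runtimes in Theorem 2 count arithmetic operations, comparisons and powers of real numbers. One preprocessing step also uses singular value decompositions of matrices with $O(K)$ rows, charged at their usual cost.

## 3 Our Main Techniques

We write the proofs for $m\ge2$, so that $q:=2m/(m-1)\le4$. For $m<2$, only the constants in the proof of Lemma 4 change.

For $d\in\mathbb R_{\ge0}^K$, let $g(d)=\min_r(\sum_kr_k^md_k^2)^{1/2}$, where $r$ ranges over probability vectors. The function $g$ is monotone. It vanishes if some $d_k=0$, and otherwise equals $(\sum_kd_k^{-2/(m-1)})^{-(m-1)/2}$. Every minimizer satisfies
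$$r_k^m=(g(d)/d_k)^q\qquad\text{whenever }d_k>0. \tag{1}$$

Let $d(x,A)$ be the distance from $x$ to a set $A$. Put $\mathrm{km}(A)=\sum_nw_nd(x_n,A)^2$, and let $\mathrm{km}^*$ be its minimum over $|A|\le K$. Since $\sum_kr_k^m\ge K^{1-m}$, we have, as in [5, Lemma 1],
$$K^{1-m}\,\mathrm{km}^*\le\mathrm{OPT}\le\mathrm{km}^*. \tag{2}$$

### 3.1 Structure of Near-Optimal Solutions

We start from a rough hard clustering.

**Lemma 1** (proof in Section 6.1). A set $A$ with $|A|\le K$ and $\mathrm{km}(A)\le K^{O(1)}\mathrm{km}^*$ can be computed deterministically in time $ND\,K^{O(K)}$.

If $\mathrm{km}(A)=0$, we are done. So assume $\mathrm{OPT}>0$, which implies $N>K$. Put
$$\xi=\frac{\epsilon\,\mathrm{OPT}}{146K}.$$
For the analysis, fix a *target* $C^*=(\mu_k)_k$ that minimizes $\phi(C)+\xi\,|\{k:\mu_k\notin A\}|$. It exists because this function is lower semicontinuous and the means may be confined to the convex hull of the data and $A$. Clearly $\phi(C^*)\le\mathrm{OPT}+K\xi\le2\,\mathrm{OPT}$.

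Call $k$ *free* if $\mu_k\notin A$. Fix optimal memberships for $C^*$ in which a point that coincides with a non-free mean is assigned entirely to such a mean. Let
$$d_{nk}=\|x_n-\mu_k\|,\qquad a_{nk}=w_nr_{nk}^m,\qquad R_k=\sum_na_{nk}.$$

**Lemma 2.** If $k$ is free, then $\sum_na_{nk}(x_n-\mu_k)=0$ and $R_k\,d(\mu_k,A)^2\ge\xi$.

*Proof.* Keep the memberships fixed. If $R_k=0$, moving $\mu_k$ into $A$ would save $\xi$, so $R_k>0$. If $\mu_k$ were not the centroid for the weights $a_{nk}$, moving it there would lower the cost without raising the penalty. Hence moving $\mu_k$ to the nearest point of $A$ costs $R_kd(\mu_k,A)^2$. This move saves the penalty $\xi$. ∎

For free $k$, let $\varrho_k$ be the least radius with $\sum_{n:\,d_{nk}\le\varrho_k}a_{nk}\ge R_k/2$, and put
$$\lambda_k=\max\{\varrho_k,\sqrt{\xi/R_k}\}.$$
At least half of $R_k$ comes from points with $d_{nk}\ge\varrho_k$. Hence $\sum_{k\text{ free}}R_k\varrho_k^2\le4\,\mathrm{OPT}$.

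**Definition 1 (State).** A *state* consists of $K$ pairs $(\nu_k,e_k)\in\mathbb R^D\times\mathbb R_{\ge0}$. It is *valid* if

- $(\nu_k,e_k)=(\mu_k,0)$ for every non-free $k$, and
- $\|\nu_k-\mu_k\|\le e_k$ and $0<e_k\le6\lambda_k$ for every free $k$.

Its *error* is $E=\sum_kR_ke_k^2$.

By the bound on the $\varrho_k$ and Lemma 2, every valid state satisfies
$$E\le180\,\mathrm{OPT}\qquad\text{and}\qquad\phi(\nu_1,\dots,\nu_K)\le\mathrm{OPT}+K\xi+E. \tag{3}$$

### 3.2 Deterministic Sampling Techniques

The following tool replaces random sampling. It combines greedy selection as in herding [9] with the merge-and-reduce method [8]; see [18] for related results on kernels.

**Lemma 3** (proof in Section 6.2). Let $v_1,\dots,v_N$ be vectors of norm at most $1$ in a Hilbert space, with inner products computable in time $O(D)$. Given a probability vector $\pi$ and $\tau\in(0,1)$, one can compute in time $O(ND\tau^{-2})$ a probability vector $\pi'$ with $O(\tau^{-2})$ nonzero entries and $\|\sum_n(\pi_n-\pi'_n)v_n\|\le\tau$.

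The key lemma says that most of the error of a valid state lies in a constant number of directions per mean.

**Lemma 4 (Refinement).** Given a state, one can compute in time $O(NDK)$ subspaces $V_1,\dots,V_K$ of dimension $O(1)$ with the following property. If the state is valid, then the distances $\Delta_k=d(\mu_k,\nu_k+V_k)$ satisfy
$$\sum_kR_k\Delta_k^2\le E/5+36K\xi .$$

*Proof.* Let $\gamma=1/10$, $\kappa=8q^2(1+(1+2/\gamma)^q)$ and $\theta=\gamma/(8\sqrt\kappa)$.

*Construction.* Put $\delta_{nk}=\|x_n-\nu_k\|+e_k$. Discard the points for which some $\delta_{nk}$ is zero. In a valid state they coincide with non-free means, so they contribute nothing to free clusters. Define
$$\bar g_n=g(\delta_{n1},\dots,\delta_{nK}),\qquad \bar a_{nk}=w_n(\bar g_n/\delta_{nk})^q,\qquad \bar R_k=\sum_n\bar a_{nk},\qquad u_{nk}=\frac{x_n-\nu_k}{\delta_{nk}}.$$
For each $k$, apply Lemma 3 to the matrices $u_{nk}u_{nk}^\top$ under the Frobenius inner product, with $\pi_n=\bar a_{nk}/\bar R_k$ and $\tau=\theta^2$. Let $V_k$ be spanned by the selected vectors $u_{nk}$ and by $b_k=\sum_n\bar a_{nk}(x_n-\nu_k)$.

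Let $Q_k$ be the projection onto $V_k^\perp$, and let $M_k$ be the matrix with columns $\sqrt{\bar a_{nk}}\,u_{nk}$. Since $Q_k$ annihilates the selected vectors, $\|Q_kM_kM_k^\top Q_k\|_F\le\theta^2\bar R_k$. In operator norm this gives
$$\|Q_kM_k\|\le\theta\sqrt{\bar R_k}. \tag{4}$$

*Comparing the weights.* Assume that the state is valid. Then $\max\{d_{nk},e_k\}\le\delta_{nk}\le d_{nk}+2e_k$. Let
$$g_n=g(d_{n1},\dots,d_{nK}),\qquad \tilde a_{nk}=w_n(g_n/\delta_{nk})^q,\qquad E_n=\sum_ka_{nk}e_k^2 .$$
Monotonicity gives $g_n\le\bar g_n$, and with (1) we get $\tilde a_{nk}\le\min\{a_{nk},\bar a_{nk}\}$. Minkowski's inequality gives
$$\sqrt{w_n}\,\bar g_n\le\Big(\sum_ka_{nk}\delta_{nk}^2\Big)^{1/2}\le\sqrt{w_n}\,g_n+2\sqrt{E_n}. \tag{5}$$
Also, $\sum_k\bar a_{nk}\delta_{nk}^2=w_n\bar g_n^2$ by (1).

If $\bar g_n\ge2g_n$, then (5) yields $\sum_k\bar a_{nk}e_k^2\le w_n\bar g_n^2\le16E_n$. Otherwise $\bar a_{nk}\le2^q\tilde a_{nk}\le16a_{nk}$ for all $k$. Summing over $n$,
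$$\sum_k\bar R_ke_k^2\le16E. \tag{6}$$
By (5) and the inequality $1-t^q\le q(1-t)$,
$$\sum_{n,k}\frac{\delta_{nk}^2}{\bar a_{nk}}(\bar a_{nk}-\tilde a_{nk})^2=\sum_nw_n\bar g_n^2\big(1-(g_n/\bar g_n)^q\big)^2\le4q^2E. \tag{7}$$

For free $k$, call $n$ *far* if $d_{nk}\ge\gamma e_k$, and *near* otherwise. For far $n$, Equation (1) gives $\tilde a_{nk}=a_{nk}(d_{nk}/\delta_{nk})^q$. Hence $a_{nk}-\tilde a_{nk}\le2q\,a_{nk}e_k/\delta_{nk}$ and $a_{nk}\le(1+2/\gamma)^q\bar a_{nk}$. Therefore
$$\frac{\delta_{nk}^2}{\bar a_{nk}}(a_{nk}-\tilde a_{nk})^2\le4q^2(1+2/\gamma)^q\,a_{nk}e_k^2. \tag{8}$$
Set $\hat a_{nk}=a_{nk}$ for far $n$ and $\hat a_{nk}=\tilde a_{nk}$ for near $n$. Let $\beta_k$ be the vector with entries $(\hat a_{nk}-\bar a_{nk})\delta_{nk}/\sqrt{\bar a_{nk}}$. By (7) and (8),
$$\sum_{k\text{ free}}\|\beta_k\|^2\le\kappa E. \tag{9}$$

*Locating the means.* Consider a free $k$ with $e_k\le6\varrho_k$. Near points have $d_{nk}<\varrho_k$, so they contribute at most $R_k/2$ to $R_k$. In particular, $\sum_n\hat a_{nk}\ge R_k/2$. By Lemma 2,
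$$\Big(\sum_n\hat a_{nk}\Big)(\mu_k-\nu_k)=b_k+M_k\beta_k+\sum_{n\text{ near}}(a_{nk}-\tilde a_{nk})(x_n-\mu_k).$$
The last sum has norm at most $\gamma e_kR_k/2$. Apply $Q_k$, and use (4) and $\Delta_k\le e_k$. This gives
$$R_k\Delta_k^2\le R_k\Delta_ke_k\le2\theta\sqrt{\bar R_k}\,e_k\|\beta_k\|+\gamma R_ke_k^2 .$$
By Cauchy–Schwarz, (6) and (9), these terms sum to at most $(8\theta\sqrt\kappa+\gamma)E=E/5$.

Every other free $k$ has $6\varrho_k<e_k\le6\lambda_k$, so $R_k\Delta_k^2\le R_ke_k^2\le36\xi$. For non-free $k$ we have $\Delta_k=0$. ∎

A second application of Lemma 3 supplies a valid state to start from.

**Lemma 5 (Seeds;** proof in Section 6.3**).** Given $A$, one can compute a set $\mathcal S$ of $(K^m/\epsilon)^{O(1)}$ pairs in time $ND\,(K^m/\epsilon)^{O(1)}$ such that $\mathcal S^K$ contains a valid state. The same holds with $K^m$ replaced by $mN$.

## 4 Proof Sketches

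### 4.1 The Search Tree (Theorem 2)

The algorithm repeatedly guesses a better state inside the subspaces of Lemma 4. Given the lemmas, the full argument is short.

*Proof of Theorem 2.* Compute $A$ and $\mathcal S$, and grow a tree from every state in $\mathcal S^K$. To form the children of a state, keep the pairs with $e_k=0$. For every other $k$, choose

- $\nu_k'$ from an $(e_k/10)$-net of the ball of radius $e_k$ around $\nu_k$ in $\nu_k+V_k$, where the net contains $\nu_k$, and
- $e_k'\in\{e_k/10,2e_k/10,\dots,e_k\}$.

Since $\dim V_k=O(1)$, there are $2^{O(K)}$ children.

Suppose that the parent is valid. Take the net point nearest to $\mu_k$ and the least $e_k'\ge\|\nu_k'-\mu_k\|$. This child is valid, and $e_k'\le\Delta_k+e_k/5$. By Lemma 4, its error is at most
$$2(E/5+36K\xi)+2E/25\le E/2+72K\xi .$$
By (3), some valid state at depth $O(\log(2/\epsilon))$ has error at most $145K\xi$. Its means cost at most $\mathrm{OPT}+146K\xi=(1+\epsilon)\mathrm{OPT}$. We return the cheapest means found at this depth.

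There are $|\mathcal S|^K(2/\epsilon)^{O(K)}$ nodes, and each takes time $O(NDK)$. The two bounds in Lemma 5 give the two runtimes. ∎

### 4.2 Encoding Linear Equations (Theorem 1)

We reduce from systems of linear equations in which each unknown has its own list of allowed values. Each unknown receives four means. One is held at the center of a circle of data. A second can rotate around it at no cost, and its angle encodes the unknown.

The other two means nearly coincide inside a tiny cluster that is almost ready to split. As the second mean rotates, it drags this pair along a small circle. At the positions of the allowed values we put light points that let the pair split and save cost. Distant points penalize violated equations. Sections 6.4 and 6.5 contain the proof.

## 5 Future Work & Open Problems

We prove Theorem 1 only for $m=2$ and in unbounded dimension. It would be interesting to extend it to other fuzzifiers and to constant dimension. We also do not know whether the factor $K^{O(mK)}$ can be made independent of $m$ while the runtime stays linear in $ND$.

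## 6 Full Proofs

For a finitely supported distribution on the line, the $i$-th *$Q$-quantile*, $1\le i\le Q$, is the least value at which the cumulative mass reaches $i/Q$. Weighted selection finds it in linear time. Every interval of mass at least $1/Q$ contains a $Q$-quantile.

### 6.1 A Rough Hard Clustering (Proof of Lemma 1)

*On the line.* We derandomize the adaptive sampling argument of [1]. Start with a set $Y$ consisting of one point. In each of $K$ rounds, add the $80K$-quantiles of the distribution proportional to $w_nd(x_n,Y)^2$, stopping if the cost is zero. We claim that finally $\mathrm{km}(Y)\le10\,\mathrm{km}^*$.

Consider an optimal cluster with weight $W$, centroid $o$ and cost $Wr^2$, and let $t=d(o,Y)$. Its cost under $Y$ is at most $W(r^2+t^2)$. Call it *settled* if $t\le2r$. If $\mathrm{km}(Y)>10\,\mathrm{km}^*$, some unsettled cluster carries at least a $1/(2K)$ fraction of $\mathrm{km}(Y)$.

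That cluster costs at most $5Wt^2/4$. Half of its weight lies within $\sqrt2r$ of $o$, and this part costs at least $Wt^2/32$. So the interval $[o-\sqrt2r,o+\sqrt2r]$ has mass at least $1/(80K)$, and the round settles the cluster. The claim follows.

*In $\mathbb R^D$.* Frequent Directions [13] computes deterministically, in time $O(NDK)$, a subspace of dimension at most $K$ whose sum of squared distances to the rows of an $N\times D$ matrix is at most twice the minimum. For the rows $\sqrt{w_n}x_n$, this sum is at most $2\,\mathrm{km}^*$. Run the procedure above on each coordinate of an orthonormal basis of the subspace. The one-dimensional optima sum to at most $\mathrm{km}^*$. Hence the product of the resulting sets has $K^{O(K)}$ points and cost at most $12\,\mathrm{km}^*$.

*Pruning.* As in [10], repeatedly delete the point whose removal costs least, until at most $K$ remain. Let $Y$ be the current set, with $|Y|=j>K$. Let $Y'\subseteq Y$ consist of the points nearest to the $K$ optimal centers. The triangle inequality gives $\sqrt{\mathrm{km}(Y')}\le\sqrt{\mathrm{km}(Y)}+2\sqrt{\mathrm{km}^*}$.

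Single deletions from $Y\setminus Y'$ affect disjoint sets of data points, so their costs sum to at most $\mathrm{km}(Y')-\mathrm{km}(Y)$. With $z=\mathrm{km}(Y)+\mathrm{km}^*$, the cheapest deletion therefore costs at most $6\sqrt{z\,\mathrm{km}^*}/(j-K)$. It raises $\sqrt z$ by at most $3\sqrt{\mathrm{km}^*}/(j-K)$. Summing over $j$, the final cost is $O(K^2\log^2K)\,\mathrm{km}^*$. ∎

### 6.2 Deterministic Sampling (Proof of Lemma 3)

Consider $n$ of the vectors, with weighted mean $\bar v$. Select $t$ of them one after another, allowing repetitions. If $z$ is the sum of the deviations $v-\bar v$ selected so far, take next a vector with $\langle z,v-\bar v\rangle\le0$. One exists by averaging. In the end $\|z\|^2\le4t$, so the average of the selection is within $2/\sqrt t$ of $\bar v$. This takes time $O(n^2D+nt)$.

Let $t_i=\lceil64i^4/\tau^2\rceil$. Run phases $i=1,2,\dots$ as long as at least $2t_i$ vectors remain. Phase $i$ splits them into blocks of sizes between $2t_i$ and $4t_i$. It replaces each block by $t_i$ selected vectors that share its mass equally.

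Each phase at least halves the number of vectors. So phase $i$ takes time $O(2^{-i}NDt_i)$, and it moves the mean by at most $\tau/(4i^2)$. When phase $i$ cannot be run, select $\lceil16/\tau^2\rceil$ vectors from all that remain, within the same time bound. The errors sum to less than $\tau$, and the times sum to $O(ND\tau^{-2})$. ∎

### 6.3 Seeds (Proof of Lemma 5)

By Lemma 1 and (2), we can choose $\Lambda=2^\ell=(K^m/\epsilon)^{O(1)}$ with $\Lambda\xi\ge16\,\mathrm{km}(A)\ge16\,\mathrm{OPT}$. Let $\pi_n=w_nd(x_n,A)^2/\mathrm{km}(A)$.

*Construction.* A *base length* is a positive distance between two points of $A$, or a $4\Lambda^2$-quantile of $d(x_n,A)$ under $\pi$. A *scale* is $2^i$ times a base length, where $|i|\le2\ell+3$. For a scale $s$, let
$$\psi_s(x,y)=(1+\|x-y\|^2/s^2)^{-\ell}.$$
This is a mixture of Gaussian kernels with $\psi_s(x,x)=1$. So it is the inner product of unit vectors associated with $x$ and $y$ in a Hilbert space. Apply Lemma 3 to the vectors of the data points, with $\pi$ and $\tau=\Lambda^{-2}/2$. Let $Z_s$ be the set of selected data points.

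The set $\mathcal S$ consists of the pairs $(z,0)$ and $(z,s)$ with $z\in A$, and the pairs $(x,3s)$ with $x\in Z_s$, over all scales $s$. Its size and the runtime are as claimed. The pairs $(z,0)$ serve the non-free indices.

*Finding the scale.* Fix a free $k$ and drop it from the notation. Let $z\in A$ be nearest to $\mu$, and let $t=\|\mu-z\|$. Lemma 2 gives $Rt^2\ge\xi$ and
$$\sum_na_n\|x_n-z\|\ge Rt,\qquad\sum_na_n\|x_n-z\|^2\le2\,\mathrm{OPT}+Rt^2\le\Lambda Rt^2/4.$$
Points with $\|x_n-z\|<t/2$ contribute at most $Rt/2$ to the first sum. Points with $\|x_n-z\|>\Lambda t$ contribute at most $Rt/4$. Since $w_n\ge a_n$, the remaining points have total weight at least $R/(4\Lambda)$.

If one of them has $d(x_n,A)<t/4$, then two points of $A$ have a distance in $[t/4,2\Lambda t]$. Otherwise all of them have $d(x_n,A)\in[t/4,\Lambda t]$, and their $\pi$-mass is at least $Rt^2/(64\Lambda\,\mathrm{km}(A))\ge1/(4\Lambda^2)$. In both cases a base length lies in $[t/4,2\Lambda t]$. So for every $t'\in[t/\Lambda,t]$ there is a scale in $[t',2t']$.

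*Finding the pair.* If $t\le2\lambda$, take $(z,s)$ with $s\in[t,2t]$.

Now let $t>2\lambda$. The points within $\lambda$ of $\mu$ have weight at least $R/2$ and distance at least $t/2$ from $A$. Their $\pi$-mass is at least $Rt^2/(8\,\mathrm{km}(A))\ge1/\Lambda$. Since this mass is at most $1$, we also get $t^2\le\Lambda\xi/R\le\Lambda\lambda^2$. Thus there is a scale $s\in[\lambda,2\lambda]$.

For this scale, $\sum_n\pi_n\psi_s(x_n,\mu)\ge\Lambda^{-2}$. By Lemma 3 and Cauchy–Schwarz, some $x\in Z_s$ has $\psi_s(x,\mu)\ge\Lambda^{-2}/2\ge8^{-\ell}$. Hence $\|x-\mu\|\le3s\le6\lambda$, and we take $(x,3s)$.

For the second bound, use all positive values $d(x_n,A)$ in place of the quantiles and all data points in place of $Z_s$. Note that $\ell=O(m\log K+\log(1/\epsilon))$. ∎

### 6.4 Linear Equations with Lists

A *$G$-system of size $P$* consists of sets $S_1,\dots,S_G\subseteq\{0,\dots,P\}$ and at most $G$ equations $\sum_j\alpha_{lj}y_j=0$ with integer coefficients $|\alpha_{lj}|\le P$. The question is whether there is a solution with $y_j\in S_j$ for all $j$.

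**Lemma 6.** Assume ETH. There is $c_1>0$ such that, for every sufficiently large even $G$, $G$-systems cannot be decided in time $O(P^{c_1G})$.

*Proof.* Consider CNF formulas with $n$ clauses of length at most three in which each variable occurs at most three times. By the sparsification lemma [15] and the usual replacement of a variable by a cycle of copies, ETH excludes time $O(2^{c_0n})$ for these formulas, for some $c_0>0$.

Let $G=2k$ and $B=\lceil n/k^2\rceil$. Split the clauses into $k$ groups of size at most $\lceil n/k\rceil$. For each pair of groups, cut their shared variables into as few *bundles* of size at most $B$ as possible. Each group is incident to at most $7k$ bundles. Greedily color the bundles with $14k$ colors so that the bundles at any one group have distinct colors. Each color is used at most $k$ times.

The numbers $p_i=1+i\,(14k)!\,2^B$, $1\le i\le14k$, are pairwise coprime. Their product is $\Pi=O_k(2^{14n/k})$. For each satisfying assignment of group $j$, put one number from $[0,\Pi)$ into $S_j$. Its residue modulo $p_i$ is the binary encoding of the assignment on the group's bundle of color $i$, or $0$ if there is no such bundle.

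For $l\le k$, choose $\alpha_{l1},\dots,\alpha_{lk}\in[0,\Pi)$ by the Chinese remainder theorem. Modulo $p_i$, they are $1$ and $-1$ at the two groups of the $l$-th bundle of color $i$, if it exists, and $0$ elsewhere. The assignments of the groups agree exactly when, for every $l$,
$$\sum_{j\le k}\alpha_{lj}y_j-\Pi y_{k+l}=0\qquad\text{for some }y_{k+l}\in\{0,\dots,k\Pi\}.$$
This is a $G$-system of size $P=k\Pi$, built in time $O_k(2^{O(n/k)})$. Since $P^{c_1G}=O_k(2^{28c_1n})$, we may take $c_1=c_0/28$. ∎

### 6.5 The Reduction (Proof of Theorem 1)

The notation of this section is independent of Section 3. Fix $G$, and let $K=4G$ and $m=2$. Consider a $G$-system with nonempty lists and nonzero equations. Asymptotics refer to $P\to\infty$. Hidden constant factors may depend on $G$, but exponents of $P$ do not.

A point of unit weight at squared distances $s_k$ from the means costs $h=1/\sum_ks_k^{-1}$. For now we allow mass spread uniformly on a circle. We also allow a point to have a *lift* $\eta^2$, which is added to all its squared distances. Both devices are removed at the end.

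#### Two Formulas

With only the two means $c\pm v$, a point $x$ costs
$$h=\frac{\bar s}2-\frac{2\langle x-c,v\rangle^2}{\bar s},\qquad\bar s=\|x-c\|^2+\|v\|^2+\eta^2. \tag{10}$$

Next consider a unit circle of mass one. Let a mean $u$ have distance $\zeta$ from its plane, and let the projection of $u$ have distance $r$ from its center. Suppose that the other means contribute a constant $J\ge1$ to $\sum_ks_k^{-1}$. The average of $1/(a-b\cos\vartheta)$ is $(a^2-b^2)^{-1/2}$, so the circle costs
$$\rho_J(u)=\frac1J\Big(1-\big[4J+(Jr^2+1-J)^2+J\zeta^2(2+2J+2Jr^2+J\zeta^2)\big]^{-1/2}\Big). \tag{11}$$
The minimum $\rho_J^*$ is attained exactly at $\zeta=0$, $r^2=1-1/J$, and $\rho_J^*\le\rho_1^*=1/2$. For $J>1$ and bounded $u$, the excess over $\rho_J^*$ is at least a constant times the squared distance from this circle of minimizers.

#### Construction

Choose a constant $b\in(0,1/10]$ such that a unit circle of mass one costs at least $2b$ with any three means. Choose an integer $L\ge12$ with $17GK/L^2\le b/2$. Put
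$$J=1+\frac2{1+L^2},\qquad r_0=\sqrt{1-1/J},\qquad h_0(\vartheta)=\Big(J+\frac1{1+r_0^2-2r_0\cos\vartheta}\Big)^{-1},$$
$$f_1=-\frac{4L\operatorname{avg}_\vartheta h_0^2}{(1+L^2)^2},\qquad f_2=\frac{4\operatorname{avg}_\vartheta(h_0^2\cos\vartheta)}{(1+L^2)^2}.$$
Since $h_0$ is strictly decreasing in $\cos\vartheta$, we have $f_2\ne0$. The remaining parameters are
$$w=P^{-3},\quad\delta=P^{-4},\quad\beta=w\delta^2=P^{-11},\quad T=P^{15},\quad H=T^4,\quad\sigma=T^{-5}.$$

We work in $\mathbb R^{2G+2}$ with orthonormal basis $o,z,e_1,e_1',\dots,e_G,e_G'$. Let $e_j(\theta)=e_j\cos\theta+e_j'\sin\theta$, and define
$$p_j=jTo,\quad q_j=p_j+Lo,\quad W_j=1+2w|S_j|,\quad\lambda_j=\frac{W_j-w}4,\quad a_j(\theta)=f_1o+\frac{f_2}{W_j}e_j(\theta).$$
The *allowed angles* of $j$ are $\arccos(y/P)$ for $y\in S_j$. They are at least $1/P$ apart. For each $j$, the instance contains the following.

- **Hub.** The point $p_j$ with weight $\sigma^{-3}$.
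- **Ring.** Mass one on the circle $p_j+e_j(\cdot)$.
- **Core.** The points $q_j\pm\sigma\sqrt{\lambda_j}\,z$, each with weight $\sigma^{-2}/2$ and lift $\sigma^2(1-\lambda_j)$.
- **Marks.** Points $q_j+\sigma^2x$ with weights $\sigma^{-2}w_x$. Each allowed angle $\theta$ contributes $x=a_j(\theta)\pm\delta z$ with $w_x=w/2$ each, and $x=a_j(\theta+\pi)$ with $w_x=w$.

The marks of $j$ satisfy $\sum_xw_x=W_j-1$ and $\sum_xw_xx=(W_j-1)f_1o$.

A *coupler* $(y,\omega)$, where $y$ is a unit vector, consists of the points $\pm Hy$ with weight $\sigma^2\omega/2$ each. We add one coupler for every equation $l$ and one for every unknown $j$:
$$\Big(\frac{\sum_j\alpha_{lj}e_j}{\|\alpha_l\|},\ \frac{K^3\|\alpha_l\|^2}{4r_0^2}\Big)\qquad\text{and}\qquad\Big(e_j',\ \frac{K^4\sum_l\alpha_{lj}^2}{4r_0^2(K-1)}\Big).$$
All values $\omega$ are $O(P^2)$. Call $C$ *good* if $\phi(C)\le\mathrm{OPT}+\sigma^2\beta/4$.

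#### Where the Means Lie

**Claim 1.** For each $j$, a good solution has one mean within $O(\sigma^{3/2})$ of $p_j$, a second mean $u_j$ within $L/3$ of $p_j$, and two means $q_j+\sigma^2(c_j\pm v_j)$ with $\|c_j\|+\|v_j\|=o(1/\sigma)$.

*Proof.* The means $p_j,\ p_j+r_0e_j,\ q_j,\ q_j$ show that
$$\mathrm{OPT}\le G(\rho_J^*+\tfrac12)+o(1)\le G+o(1). \tag{12}$$
Since $h\ge\min_ks_k/K$, a good solution has a mean within $O(\sigma^{3/2})$ of each $p_j$ and one within $O(\sigma)$ of each $q_j$.

For a mean $q_j+\sigma\mu$, the average of $\sigma^2/s$ over the two core points is
$$\frac{1+\|\mu\|^2}{(1+\|\mu\|^2)^2-4\lambda_j\langle\mu,z\rangle^2}\le U(\|\mu\|)+o(1),\qquad U(t)=\frac{1+t^2}{1+t^2+t^4}.$$
By Jensen's inequality, core $j$ costs at least
$$\Big(\sum_kU(\|\mu_k-q_j\|/\sigma)+o(1)\Big)^{-1}. \tag{13}$$
The function $U$ decreases strictly from $1$ to $0$.

Assign to each ring and each core the means within $L/3$ of its center. Each of these $2G$ parts receives at least one mean, and no mean is assigned twice. A core with $i$ means costs at least $1/i-o(1)$. A ring with $1$, $2$ or $3$ means costs at least $1$, $1/2$ or $2b$, respectively, up to an error of $17K/L^2+o(1)$. Indeed, one of its means is at the hub up to $o(1)$, so $h\le1+o(1)$, and the unassigned means add at most $16K/L^2$ to $1/h$.

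Up to these errors, a part with $i$ means costs at least
$$\tfrac12+(\tfrac12-b)(2-i)+b\cdot\mathbf 1_{i\ne2}.$$
The numbers $2-i$ have a nonnegative sum, and the errors total at most $b/2+o(1)$. So (12) forces $i=2$ for every part.

Each core now costs at most $1/2+b/2+o(1)<0.6$. By (13), both of its means are within $O(\sigma)$ of $q_j$. Then each ring costs at least $\rho_J^*-o(1)$, and by (12) each core costs at most $1/2+o(1)$. Using (13) again, both means are within $o(\sigma)$ of $q_j$. ∎

#### Expanding the Cost

Let $\mathcal U$ be the set of tuples $u=(u_j)_j$ with $\|u_j-p_j\|\le L/3$. Let $C(u)$ consist of the means $p_j,u_j,q_j,q_j$ for all $j$. Let $F_j(u)$ be the negative gradient, at $C(u)$, of the total ring cost with respect to a joint translation of the two means at $q_j$. Write $v=v_zz+v_\perp$ with $v_\perp\perp z$, and define
$$\chi(x,v)=\frac{\langle x,v\rangle}{\sqrt{\|x\|^2+\|v\|^2}},\qquad c_j^\circ(u)=\frac{F_j(u)+(W_j-1)f_1o}{W_j},$$
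$$\Xi_j(a;c,v)=\frac{W_j}2\big(\|c-a\|^2+\|v_\perp\|^2\big)+\frac w2v_z^2-2\sum_{\text{marks }x\text{ of }j}w_x\,\chi(x-c,v)^2,$$
$$\Gamma(u)=\sum_{\text{couplers}}\frac{4\omega}{K^3}\Big[\Big(\sum_j\langle y,u_j\rangle\Big)^2-K\sum_j\langle y,u_j\rangle^2\Big].$$
With $\chi(0,0)=0$, the function $\chi$ is $\frac32$-Lipschitz and $|\chi(x,v)|\le\|x\|$. Moreover, $c_j^\circ=O(1)$ and $\Gamma=O(P^2)$.

**Claim 2.** There is a continuous function $\Phi$ on $\mathcal U$ that is invariant under rotations of each plane $\operatorname{span}(e_j,e_j')$ and satisfies $\Phi(u)=\sum_j\rho_J(u_j)+\text{const}+O(T^{-2})$, such that the following holds. Let $C$ have the form in Claim 1, and let $M=1+\max_j(\|c_j\|+\|v_j\|)$. Then
$$\frac{\phi(C)-\Phi(u)}{\sigma^2}\ge\Gamma(u)+\sum_j\Xi_j(c_j^\circ(u);c_j,v_j)-O\Big(\frac{P^2}T+\sigma M+\sigma^2\sum_j\|c_j\|^2\|v_j\|^2\Big). \tag{14}$$
If $M=O(1)$ and every $p_j$ is a mean, then equality holds up to $O(P^2/T)$.

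*Proof. Rings and hubs.* On ring $j$ we have $h=s/(1+sZ)$. Here $s$ is the squared distance to $u_j$, and $Z$ is the contribution of the other means, all at distance at least $1/2$. So the ring cost has bounded first and second derivatives in the means. If the hub means are displaced by at most $t$, the rings cost their value at $C(u)$ plus
$$-\sigma^2\sum_j\langle F_j(u),c_j\rangle+O(t+\sigma^4M^2).$$
A displacement $t$ costs at least $\sigma^{-3}t^2/K$ at the hub, so its net gain is $O(\sigma^3)$.

*Cores.* First use only the two means near $q_j$. Put $c=\sigma c_j$, $v=\sigma v_j$ and $B=1+\|c\|^2+\|v\|^2$. By (10), the core costs
$$\frac B2-\frac{2B(\lambda_jv_z^2+\langle c,v\rangle^2)-8\lambda_jc_zv_z\langle c,v\rangle}{B^2-4\lambda_jc_z^2}.$$
This is at least $B/2-2\lambda_jv_z^2-O(\|c\|^2\|v\|^2)$, and it equals $B/2-2\lambda_jv_z^2$ up to $O(\sigma^4M^4)$.

With these two means, each core point has $h=\sigma^2/2+O(\sigma^3M)$. The other means add $Z_j(u)+O(\sigma)$ to $1/h$, where $Z_j(u)=O(1)$ is the sum of their inverse squared distances from $q_j$ in $C(u)$. So they change the core cost by $-\sigma^2Z_j(u)/4+O(\sigma^3M)$.

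*Marks.* Here $h=O(\sigma^4M^2)$, so the other means change the cost by $O(\sigma^6M^4)=O(\sigma^3M)$. Up to this error, (10) shows that the marks of $j$ cost
$$\sigma^2\sum_xw_x\Big[\tfrac12\big(\|x-c_j\|^2+\|v_j\|^2\big)-2\chi(x-c_j,v_j)^2\Big].$$

*Couplers.* The harmonic mean of numbers $1+t_k$ with small $t_k$ is $1+\operatorname{avg}_k t_k-\operatorname{Var}_kt_k+O(\max_k|t_k|^3)$. All means have norm $O(T)$. Hence a coupler costs
$$\sigma^2\omega\Big[\frac{H^2}K+\frac1{K^2}\sum_k\|\mu_k\|^2-\frac4K\operatorname{Var}_k\langle y,\mu_k\rangle+O(T^3/H)\Big].$$
Replacing $C$ by $C(u)$ changes the bracket by $O(T\sigma)$. The variance terms then sum to $\sigma^2\Gamma(u)$.

Add the four contributions and complete the square in $c_j$. The terms involving $c_j$ and $v_j$ become $\sigma^2\big(\Xi_j-\frac{W_j}2\|c_j^\circ\|^2\big)$. Let $\Phi(u)$ collect the ring cost of $C(u)$, the constants, and the terms in $Z_j(u)$, $\|c_j^\circ(u)\|^2$ and $\sum_k\|\mu_k\|^2$.

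All of these are invariant, because the rotations preserve each ring and fix $o$. The nonconstant terms other than the ring cost are $O(\sigma^2P^2T^2)=O(T^{-2})$. Finally, ring $j$ costs $\rho_J(u_j)+O(T^{-2})$ in $C(u)$. ∎

**Claim 3.** Let $\Xi=\Xi_j(a_j(\theta);c,v)$.

1. If $\theta$ is allowed, then $c=a_j(\theta)$ and $v=\delta z$ give $\Xi\le-\beta/2$.
2. Always $\Xi\ge-\beta/2-o(\beta)$.
3. If no allowed angle is within $P^{-3}$ of $\theta$ modulo $2\pi$, then $\Xi\ge-o(\beta)$.

*Proof.* For the first part, the two marks at $\theta$ have $\chi^2=\delta^2/2$. So $\Xi\le w\delta^2/2-w\delta^2$.

For the other parts, let $\Delta^2=\|c-a_j(\theta)\|^2+\|v_\perp\|^2$. Every mark has $|\chi(x-a_j(\theta),v_zz)|\le\delta$. Since $\chi$ is Lipschitz,
$$\Xi\ge\frac{\Delta^2}2-O\big(wP(\delta\Delta+\Delta^2)\big)+w\Big[\frac{v_z^2}2-\sum_{\theta'\text{ allowed}}\frac{2\delta^2v_z^2}{\delta^2+v_z^2+\|a_j(\theta')-a_j(\theta)\|^2}\Big].$$
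The first two terms sum to at least $-O(w^2P^2\delta^2)=-o(\beta)$. Since $f_2\ne0$, the angles farther than $P^{-3}$ from $\theta$ contribute $O(P^7\delta^2v_z^2)=o(v_z^2)$ to the sum. This proves the third part.

At most one angle is closer. With $t=v_z^2/\delta^2$, the bracket is therefore at least
$$\delta^2\Big[\big(\tfrac12-o(1)\big)t-\frac{2t}{1+t}\Big]\ge-\delta^2\big(\tfrac12+o(1)\big).\qquad∎$$

#### Decoding

**Claim 4.** Suppose that the system is solvable and $C$ is good. Then rounding the numbers $(P/r_0)\sum_k\langle\mu_k,e_j\rangle$ to the nearest integers gives a solution.

*Proof.* Let $u^*$ minimize $\Phi$. By Claim 2, $\mathrm{OPT}\le\phi(C(u^*))\le\Phi(u^*)+O(\sigma^2P^2)$. From $|\chi(x,v)|\le\|x\|$ we obtain
$$\Xi_j(c_j^\circ(u);c_j,v_j)\ge\|c_j\|^2/4+w\|v_j\|^2/2-O(1).$$
By Claim 1, the error in (14) is $o(1+\sum_j\|c_j\|^2)$. Since $C$ is good, it follows that $M=O(P^3)$ and $\Phi(u)\le\Phi(u^*)+O(\sigma^2P^2)$. By Claim 2 and the quadratic growth of (11), there are angles $\theta_j$ with
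$$u_j=p_j+r_0e_j(\theta_j)+O(1/T).$$
The tuple $u^*$ has the same form.

For tuples of this form we can evaluate $F_j$ and $\Gamma$. Since $\partial h/\partial s_k=h^2/s_k^2$, the vector $F_j$ is the integral of $4h^2(x-q_j)/\|x-q_j\|^4$ over all rings. Hence $F_j=f_1o+f_2e_j(\theta_j)+O(1/T)$, and so $c_j^\circ=a_j(\theta_j)+O(1/T)$.

In $\Gamma$, the terms $-K\alpha_{lj}^2\cos^2\theta_j$ and $-K\alpha_{lj}^2\sin^2\theta_j$ from the two kinds of couplers add up to a constant $\Gamma_0$. Thus
$$\Gamma=\Gamma_0+Q(\theta)+O(P^2/T),\qquad Q(\theta)=\sum_l\Big(\sum_j\alpha_{lj}\cos\theta_j\Big)^2.$$
Since $P^3/T=o(\beta)$, inequality (14) becomes
$$\phi(C)\ge\Phi(u^*)+\sigma^2\Big[\Gamma_0+Q(\theta)+\sum_j\Xi_j(a_j(\theta_j);c_j,v_j)-o(\beta)\Big]. \tag{15}$$

Now rotate $u^*$ to the allowed angles of a solution of the system, which leaves $\Phi$ unchanged. Choose the pairs as in Claim 3(1). The equality case of Claim 2 gives
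$$\mathrm{OPT}\le\Phi(u^*)+\sigma^2\big[\Gamma_0-G\beta/2+o(\beta)\big].$$
Compare this with (15). By Claim 3, every $\theta_j$ is within $P^{-3}$ of an allowed angle $\arccos(y_j/P)$, and $Q(\theta)\le\beta$. If these $y_j$ violated an equation, we would have $Q(\theta)\ge(P^{-1}-O(P^{-2}))^2>\beta$. So they solve the system. Finally, $(P/r_0)\sum_k\langle\mu_k,e_j\rangle=y_j+o(1)$. ∎

#### Passing to an Ordinary Instance

All data, including the points added below, lie in the ball of radius $2H$. Projecting the means onto this ball does not increase the cost, so we consider only means inside it.

*Lifts.* Add $d$ coordinates with unit vectors $b_1,\dots,b_d$. Replace a point $x$ with lift $\eta^2$ by the $d$ points $x+\eta b_i$, which share its weight equally. Solutions in the original space keep their cost. If $\mu'$ is the projection of a mean $\mu$ to that space, then
$$\|x-\mu'\|^2+\eta^2\le\|x+\eta b_i-\mu\|^2+2\eta\,|\langle\mu,b_i\rangle|.$$
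Raising every $s_k$ by at most $t$ raises $h$ by at most $t$. Averaging over $i$, projection therefore loses at most $4\eta KH/\sqrt d$ per unit of weight. For a suitable $d=P^{O(1)}$, the total loss is at most $\sigma^3$.

*Rounding.* All weights and lengths are at most $P^{O(1)}$, and $\sqrt h$ is $1$-Lipschitz in the data point. Replace each ring by $P^{O(1)}$ equally spaced points, and round all coordinates and weights to multiples of $P^{-O(1)}$. With large enough absolute exponents, this changes the cost of every solution by at most $\sigma^3$. Riemann sums give $f_1$ and $f_2$ to the required precision in time $P^{O(1)}$. Scaling, and replacing weights by copies, yields integer coordinates and unit weights.

Take $\epsilon=\sigma^3$. Since $\mathrm{OPT}=O(1)$ and $\sigma=o(\beta)$, a $(1+\epsilon)$-approximation of the final instance projects to a good solution. We decode it as in Claim 4 and check the result, which decides the $G$-system.

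For large $P$, both $ND/\epsilon$ and the construction time are at most $P^{c_2}$, where $c_2$ is an absolute constant. An algorithm with runtime $O((ND/\epsilon)^{cK})$ would thus decide $G$-systems in time $O(P^{c_2}+P^{4cc_2G})$. For $c=c_1/(4c_2)$ and large even $G$, this contradicts Lemma 6. ∎

## References

1. A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for $k$-means clustering. APPROX 2009.
2. V. Aggarwal, S. Krishnan. Achieving approximate soft clustering in data streams. arXiv:1207.6199.
3. D. Aloise, A. Deshpande, P. Hansen, P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning* 75, 2009.
4. J. Bezdek, R. Ehrlich, W. Full. FCM: The fuzzy $c$-means clustering algorithm. *Computers & Geosciences* 10, 1984.
5. J. Blömer, S. Brauer, K. Bujna. Complexity and approximation of the fuzzy $K$-means problem. arXiv:1512.05947.
6. J. Blömer, S. Brauer, K. Bujna. Coresets for fuzzy $K$-means with applications. ISAAC 2018.
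7. J. Blömer, S. Brauer, K. Bujna. A complexity theoretical study of fuzzy $K$-means. *ACM Trans. Algorithms* 16(4), 2020.
8. B. Chazelle, J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms* 21, 1996.
9. Y. Chen, M. Welling, A. Smola. Super-samples from kernel herding. UAI 2010.
10. M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric $k$-median problem. *Inform. Process. Lett.* 97, 2006.
11. V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268.
12. J. Dunn. A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *J. Cybernetics* 3, 1973.
13. M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.* 45, 2016.
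14. W. Huleihel, A. Mazumdar, S. Pal. Fuzzy clustering with similarity queries. NeurIPS 2021.
15. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
16. Karthik C. S., D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892.
17. A. Kumar, Y. Sabharwal, S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM* 57(2), 2010.
18. J. Phillips. $\epsilon$-samples for kernels. SODA 2013.
19. J. Yu, Q. Cheng, H. Huang. Analysis of the weighting exponent in the FCM. *IEEE Trans. Syst. Man Cybern. B* 34, 2004.
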